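# A $d^{2/3}$ Lower Bound on Dynamic Regret for Adversarial Linear Mixture MDPs of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture MDPs with a fixed unknown transition and fully observed rewards chosen by an adaptive adversary. Li, Zhao and Zhou (2024) proved an $\tilde O(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)})$ dynamic regret bound for dimension $d$, horizon $H$, $K$ episodes and comparator path length $\bar P_K$. This bound suppresses logarithms of the numbers of states and actions, whereas the matching lower bound uses $2^{d-1}$ actions. We ask how far it can be improved on MDPs of polynomial size, where finite-armed linear bandits suggest replacing $d$ by $\sqrt d$.

We prove that this replacement is impossible. With two states and at most $d^{4/3}$ actions, the dynamic regret is $\Omega(\sqrt{dH^2K(H+\bar P_K)})$ for $\bar P_K\le Hd^{1/3}$, which reaches $\Omega(d^{2/3}\sqrt{H^3K})$. For fixed $H$ and polynomially large $K$, we match this bound up to logarithms throughout that range. We also show that no algorithm matches it without knowing the path length. Finally, we give a parameter-free algorithm that lowers $d$ to $d^{3/4}$ in the additive bound.

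## 1 Introduction

In an adversarial MDP, the rewards change from episode to episode, so every fixed policy may be a weak benchmark. *Dynamic regret* compares the learner's policies $\pi_k$ with a sequence chosen in hindsight:
$$\operatorname{D-Reg}_K(\pi^c_{1:K})=\sum_{k=1}^K\big(V_{k,1}^{\pi^c_k}(s_1)-V_{k,1}^{\pi_k}(s_1)\big).$$

For linear mixture MDPs, Li et al. (2024) bound this quantity by a sum of two costs. One is for learning the transition, and the other is for tracking the comparator. Their algorithm does not need to know $\bar P_K$, and they prove a matching lower bound.

However, these two bounds naturally concern MDPs of different sizes. The algorithm stores $HS^2A$ probabilities and requires each to be at least $(KH)^{-2}$. For polynomial $K$, it is therefore defined only when the numbers of states $S$ and actions $A$ are polynomial. The lower bound rests on the hypercube action set of Zhou et al. (2021) and He et al. (2022). At polynomial size, the best lower bound we know for the transition cost is, up to logarithms, the $\sqrt{dH^3K}$ inherited from tabular MDPs (Domingues et al., 2021).

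We show that neither $d$ nor $\sqrt d$ is the right dependence. Let $\mathcal R(\Gamma)$ be an algorithm's worst-case expected regret against comparators with $\bar P_K\le\Gamma$. Our main result is that, on a family of polynomial size, every algorithm satisfies
$$\mathcal R(0)\,\mathcal R(\Gamma)=\Omega\big(dH^3K\min\{1+\Gamma/H,\ d^{1/3}\}\big).\tag{1}$$
Together with our upper bounds, this has three consequences for fixed $H$.

- For $\Gamma\le d^{1/3}$, dimension and path length multiply, and the minimax regret is $\tilde\Theta(\sqrt{dK(1+\Gamma)})$.
- The exponent of $d$ in the bound of Li et al. can be lowered to $3/4$, but not below $2/3$.
- Near-optimal dynamic regret without prior knowledge of the path length is impossible at polynomial size.

**Table 1.** Dynamic regret when $SA$ is polynomial in $d$. We omit logarithms and, in Theorems 2 and 3, a term $d^{5/2}H^3K^{1/4}$.

| Reference | Dynamic regret | Budget $\Gamma$ |
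|---|---|---|
| Li et al. (2024) | $d\sqrt{H^3K}+\sqrt{HK(H+\Gamma)}$ | Unknown |
| Lower bound (Theorem 1) | $\min\{\sqrt{dH^2K(H+\Gamma)},\ d^{2/3}\sqrt{H^3K}\}$ | / |
| Upper bound (Theorem 2) | $\sqrt{dH^3K(H+\Gamma)}$, for $\Gamma\le dH^3$ | Known |
| Upper bound (Theorem 3) | $d^{3/4}H^{9/4}\sqrt K+H\sqrt{K(H+\Gamma)}$ | Unknown |

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 builds the hard instance, Section 5 describes the algorithms, and Section 6 states the guarantees. Section 7 lists what remains open. The appendices contain the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The residue of $x$ modulo 3 is $(x)_3\in\{0,1,2\}$. The symbol $\tilde O$ hides powers of $\log(dSAHKB/\zeta)$, where $B$ bounds the parameter norm and $\zeta$ is a failure probability.

## 2 Related Work

**Adversarial MDPs.** Cai et al. (2020) and He et al. (2022) bound static regret for linear mixture MDPs. Zhao et al. (2022) treat dynamic regret with a known transition. Recent linear mixture bounds, for constraints (Yu et al., 2026) and bandit feedback (Li and Tsuchiya, 2026a), remain linear in $d$. For tabular static regret, Zhang (2026) and Li and Tsuchiya (2026b) remove a factor $\sqrt S$ by adding a value-based correction to the occupancy update. Our upper bounds use a correction of this kind.

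**Linear bandits with changing action sets.** Oblivious finite action sets allow regret $\tilde O(\sqrt{dK})$ (Chu et al., 2011). The closest work to ours is Jin (2026), who shows that adaptively chosen sets of $d$ actions have minimax regret of order $d^{3/4}\sqrt K$. Theorem 3 is an MDP counterpart of that rate.

Jin's model bounds the size of each action set but not the pool from which the sets are drawn. An MDP must list the whole pool in its feature map in advance, so that lower bound does not apply at polynomial size. To our knowledge, ours is the first polynomial separation from $\sqrt{dK}$ for a fixed pool of polynomial size.

**Lower-bound techniques.** Hiding one good arm among nearly orthogonal features is familiar from misspecified linear models (Du et al., 2020; Lattimore et al., 2020). Our model is exactly linear, and the new ingredient is the way it cancels the interference between arms. Withdrawing an opportunity after the learner explores it follows Marinov and Zimmert (2021); see also Qian and Wei (2026). The embedding of bandits into successive stages follows Zhou et al. (2021).

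## 3 Problem Setup

**Linear mixture MDPs.** Episodes have $H\ge2$ stages and start at a fixed state $s_1$. Write $z=(s,a)$. The transition is $P_h(s'|z)=\langle\phi(s'|z),\theta_h\rangle$, where $\phi$ is known and $\theta_h\in\mathbb R^d$ is unknown, with $\|\theta_h\|_2\le B$. For each $V:\mathcal S\to[0,1]$, the vector $\phi_V(z)=\sum_{s'}\phi(s'|z)V(s')$ has norm at most one. In particular, $B\ge1$.

**Protocol.** Before episode $k$, the adversary picks rewards $r_{k,h}(z)\in[0,1]$. It may use $\theta$, the earlier trajectories and private randomness. The learner simultaneously picks $\pi_k$. It then observes its trajectory $(z_{k,h},s_{k,h+1})_{h\le H}$ and all of $r_k$.

**Occupancy measures.** A *flow* is a nonnegative array $q_h(z,s')$ that sends unit mass from $s_1$ and conserves mass between stages. Its pair marginal is $q_h(z)$. Each flow is the occupancy measure of its induced policy under its induced transition. We call it *true* if it is the occupancy measure of a policy under $P$. Inner products $\langle q,g\rangle$ sum over all stages.

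**Non-stationarity measure.** Let $q_k^c$ be the true flow of $\pi_k^c$, and let $\bar P_K=\sum_{k\ge2}\|q_k^c-q_{k-1}^c\|_1$. For a given algorithm, define
$$\mathcal R(\Gamma)=\sup_{\theta,\ \text{adversary}}\ \mathbb E\max_{\pi^c_{1:K}:\,\bar P_K\le\Gamma}\operatorname{D-Reg}_K(\pi^c_{1:K}).$$

## 4 The Hard Instance

### 4.1 Analysis of Two Natural Constructions

We want the learner to face $m$ successive $n$-armed bandits, each with one planted good arm. This should force regret of order $\sqrt{mnK}$.

The first natural construction gives each arm its own coordinate. It needs $d=mn$, so it yields only $\sqrt{dK}$.

The second compresses each bandit into $n/m$ coordinates by using nearly orthogonal features. Now $d=n$, but the planted arm slightly perturbs the other arms. Taken together, these perturbations reveal it.

**Key difficulties.** We can cancel the perturbations with a second block of $O(n)$ coordinates, but all $m$ bandits must share that block. Playing the early bandits then measures the cancellation terms of the later ones. Our adversary counters this by *withholding arms*. It does so with probabilities that make the earlier measurements exactly uninformative about the cancellation terms it is about to use.

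### 4.2 Our Construction: Shared Pads and Censored Menus

Let $d\ge3000$, and let $Q\ge9$ be the largest power of 3 with $4Q^3+2\le d$. Put $n=Q^3=\Theta(d)$. Fix an integer $1\le m\le Q/8$ and a gap $0<\epsilon\le1/(mn)$. Set
$$\delta=\frac1{4H},\qquad H'=\lfloor H/2\rfloor,\qquad N=\Big\lfloor\frac{10^{-6}n}{\delta\epsilon^2}\Big\rfloor\ge1 .$$

Let $\mathcal F$ be the $n$ polynomials of degree at most two over $\mathbb F_Q$. Let $\operatorname{ag}(f,f')$ count the points at which $f$ and $f'$ agree. This count is $Q$ if $f=f'$ and at most 2 otherwise. Hence
$$\operatorname{ag}(f,f')-(\operatorname{ag}(f,f'))_3=Q\,\mathbf 1\{f=f'\}.\tag{2}$$

**Transitions.** There is a waiting state $\mathsf w=s_1$ and an absorbing goal $\mathsf g$. The actions are a safe action $\circ$ and all triples $(i,f,c)\in[Q]\times\mathcal F\times\mathbb Z_3$. We set
$$P_h(\mathsf g\mid\mathsf w,a)=\delta(1+\mu_h(a)),$$
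with $\mu_h=0$ for $h>H'$.

Each stage $h\le H'$ gets an independent copy of the following construction, and we suppress $h$ on its variables. Draw independent uniform *planted polynomials* $F_i\in\mathcal F$ for $i\in[Q]$, and independent uniform *pads* $\tau_{l,f}\in\mathbb Z_3$ for $l\in[m]$, $f\in\mathcal F$. Define
$$\mu_h(\circ)=\frac\epsilon2,\qquad \mu_h(i,f,c)=\frac\epsilon Q\Big(\operatorname{ag}(f,F_i)-\sum_{l=1}^m(c+\tau_{l,f})_3\Big)\in\Big[-\frac\epsilon4,\epsilon\Big].$$

**Lemma 1.** *This is a $d$-dimensional linear mixture MDP with $B=2$, $S=2$ and $A\le d^{4/3}$. Its feature map depends only on $d$ and $H$.*

**Keys.** For $i\in[m]$, let $c_{i,f}=\operatorname{ag}(f,F_i)-\tau_{i,f}\bmod 3$. By (2),
$$\mu_h(i,f,c_{i,f})=\epsilon\mathbf 1\{f=F_i\}-\frac\epsilon Q\sum_{l\ne i}(c_{i,f}+\tau_{l,f})_3.\tag{3}$$
This is at least $3\epsilon/4$ when $f=F_i$, and at most $0$ otherwise.

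**Rewards.** Divide the episodes into $m$ consecutive phases, each of length at least $L=\lfloor K/m\rfloor$. At the start of phase $i$, each stage $h\le H'$ opens a *menu*. This is a subset of $\{(i,f,c_{i,f}):f\in\mathcal F\}$, specified below.

A *pull* is an action taken at $\mathsf w$. The menu closes after its $N$-th pull or at the end of the phase. An action is *available* if it is safe or belongs to the open menu.

The goal pays 1 at every stage. The waiting state pays 1 for available actions at stages $h\le H'$, and 0 otherwise.

**Labels.** Let $Y$ indicate whether a menu pull of $(i,f,c_{i,f})$ reaches the goal. By (3), $Y$ has the correct marginal law in the experiment
$$l\sim\operatorname{Unif}[m],\qquad Y\mid l\sim\operatorname{Ber}\Big(\delta\Big[1+\epsilon\mathbf 1\{f=F_i\}-\frac{m\epsilon}Q\mathbf 1\{l\ne i\}(c_{i,f}+\tau_{l,f})_3\Big]\Big).\tag{4}$$
After seeing $Y$, the adversary privately draws a *label* $l$ from its conditional law. The pair $(l,Y)$ then has law (4), so each labelled observation involves at most one future pad.

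**Censoring.** At the start of phase $i$, consider the earlier menu pulls with polynomial $f$ and label $i$. Let $\mathcal L_{i,f}(t)$ be the product of their outcome probabilities in (4), with $\tau_{i,f}$ replaced by $t$. Independently for each $f$, admit $(i,f,c_{i,f})$ to the menu with probability
$$\frac{\min_{t\in\mathbb Z_3}\mathcal L_{i,f}(t)}{\mathcal L_{i,f}(\tau_{i,f})}.\tag{5}$$

Let $T_{h,i}\le N$ count the menu pulls at stage $h$ in phase $i$, and let $T^*_{h,i}$ count those with $f=F_i$. Let $O_h$ count all unavailable pulls at stage $h$. Unless $O_h$ is large, the planted action is usually offered but rarely played.

**Lemma 2.** *Put $\upsilon_h=\sqrt{2\delta\epsilon^2\,\mathbb EO_h}$. For every algorithm, stage $h\le H'$ and phase $i$,*
$$\Pr(F_i\text{ is not admitted})\le0.003+\upsilon_h,\qquad \mathbb ET^*_{h,i}\le(0.003+\upsilon_h)N.$$

**Remark 1.** Each phase uses $Q^2$ coordinates of its own, and the $3Q^3$ shared coordinates support $\Theta(Q)$ phases. Thus dimension $\Theta(Q^3)$ is as hard as $\Theta(Q^4)$ unrelated arms. This gives the exponent $2/3$.

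## 5 The Proposed Algorithms

Assume $K\ge d^2H^4$, fix $0<\eta\le1/(8\sqrt K)$, and define
$$\beta^2=1+d\log(1+KB^2)+\log\frac{HK}\zeta,\qquad w_0=(dH^2\sqrt K)^{-1/2},\qquad M=Kw_0^2.$$
Then $\beta^2\ge d$, $w_0\le1/(dH^2)$ and $M\ge1$.

### 5.1 Shared Components

**Coarse confidence sets.** As in Zhang et al. (2021), we regress on the most uncertain target. Start from $\Lambda_{1,h}=B^{-2}I$ and $\vartheta_h=0$. Let $f_{k,h}\in[0,1]^{\mathcal S}$ maximize $\|\phi_f(z_{k,h})\|_{\Lambda_{k,h}^{-1}}$, and put $\psi=\phi_{f_{k,h}}(z_{k,h})$. After episode $k$, update
$$\Lambda_{k+1,h}=\Lambda_{k,h}+\psi\psi^\top,\qquad\vartheta_h\leftarrow\vartheta_h+\Lambda_{k+1,h}^{-1}\psi\big(f_{k,h}(s_{k,h+1})-\psi^\top\vartheta_h\big).\tag{6}$$

Before episode $k$, let $\bar\theta_{k,h}$ be the $\Lambda_{k,h}$-projection of $\vartheta_h$ onto the convex set of parameters that define a transition. Call that transition $\bar P_{k,h}$, and set
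$$w_{k,h}(z)=\min\Big\{1,\ \beta\max_{f\in[0,1]^{\mathcal S}}\|\phi_f(z)\|_{\Lambda_{k,h}^{-1}}\Big\}.$$
Let $\mathcal D_k$ be the convex set of flows that satisfy, for all $h$ and $z$,
$$\|q_h(z,\cdot)-q_h(z)\bar P_{k,h}(\cdot|z)\|_1\le2w_{k,h}(z)q_h(z).$$

**Base-learners.** Let $D$ be the unnormalized relative entropy, and let $\alpha=1/(KHS^2A)$. A base-learner with step size $\gamma$ and gains $G_k$ runs
$$\tilde q_1\equiv\alpha,\qquad\hat q_k=\arg\min_{q\in\mathcal D_k}D(q\|\tilde q_k),\qquad\tilde q_{k+1}=\hat q_k\exp(\gamma G_k)+\alpha.\tag{7}$$
We keep a distribution $p_k$ on a finite set $\mathcal E$ of base-learners. We draw $e_k\sim p_k$ and play the policy of $\hat q_k^{e_k}$. Write $\mathbb E_eX^e=\sum_ep_k(e)X^e$. Below we drop $k$ when it is clear.

**Corrected gains.** Let $\pi^e$ and $\hat P^e$ be induced by $\hat q^e$. Where $\hat q^e$ has no mass, use the uniform policy and $\bar P_h$. Let $q^e$ be the true flow of $\pi^e$, and let $W^e$ be its value function under $(\hat P^e,r)$. With $I_h(z)=\mathbf 1\{w_h(z)\le w_0\}$, define
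$$g_h^e(z,s')=r_h(z)+I_h(z)\big([P_hW^e_{h+1}](z)-W^e_{h+1}(s')\big).$$
Every true flow $u$ satisfies $\langle u,g^e\rangle=\langle u,r\rangle$. Let $\bar g^e$ be the computable version, with $\bar P_h$ in place of $P_h$. Also set
$$x_h^e(z)=I_h(z)\,\phi_{W^e_{h+1}/H}(z),\qquad\sigma_h^e(z)=\|x_h^e(z)\|_{\Lambda_h^{-1}},$$
$$\nu^e=\min\{2,4\langle\hat q^e,w\rangle\},\qquad\omega=1+M\,\mathbb E_e\nu^e.$$

**Lemma 3.** *There is an event $\Omega_0$ of probability at least $1-2\zeta$ on which the following hold. In every episode, $\|\bar\theta_h-\theta_h\|_{\Lambda_h}\le\beta$, all true flows lie in $\mathcal D_k$, and $\sum_z|\hat q_h^e(z)-q_h^e(z)|\le\nu^e$. Moreover,*
$$\sum_k\omega_k=\tilde O(K),\qquad\sum_k\mathbb E_e\langle\hat q_k^e,\sigma_k^e\rangle=\tilde O(H\sqrt{dK}),$$
$$\sum_k\mathbb E_e\big[\langle\hat q_k^e,g_k^e\rangle-\langle q_k^e,r_k\rangle\big]\le\tilde O(d^{5/2}H^3K^{1/4}).$$

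**Fresh estimates.** The adversary commits to $r_k$ before trajectory $k$ is drawn, so we estimate $g^e-\bar g^e$ from that trajectory. Define
$$\Sigma_h=\frac{\Lambda_h}{K\beta^2}+\mathbb E_e\sum_z\hat q_h^e(z)x_h^e(z)x_h^e(z)^\top,$$
$$\xi_h^e(z)=x_h^e(z)^\top\Sigma_h^{-1}x_h^{e_k}(z_{k,h})\big(W^{e_k}_{h+1}(s_{k,h+1})-[\bar P_hW^{e_k}_{h+1}](z_{k,h})\big).$$
We add a variance bonus in the style of Bartlett et al. (2008):
$$b_h^e(z)=2\eta H^2\omega\|x_h^e(z)\|^2_{\Sigma_h^{-1}},\qquad\hat g^e=\bar g^e+\xi^e+b^e.$$
Note that $g^e-\hat g^e$ does not depend on $s'$.

**Lemma 4.** *We always have $\eta|\hat g^e|\le1/2$. In addition:*

*(i) Fix $e$, an interval $J\subseteq[K]$, and predictable probability vectors $u_k$ on the pairs $(h,z)$. On $\Omega_0$, outside an event of probability $\zeta'$,*
$$\sum_{k\in J}\langle u_k,g_k^e-\hat g_k^e\rangle\le\frac{\log(1/\zeta')+\tilde O(1)}\eta .$$

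*(ii) On $\Omega_0$, outside an event of probability $\zeta$,*
$$\sum_k\mathbb E_e\big\langle\hat q_k^e,\ \hat g_k^e-g_k^e+2\eta(\hat g_k^e)^2\big\rangle\le\tilde O(\eta dH^3K+H/\eta).$$

### 5.2 Two Instantiations

**Algorithm 1.** Use a single base-learner with step size $\eta$ and gains $\hat g_k$.

**Algorithm 2.** Put $\rho=(dH)^{1/4}$ and $\eta=1/(8\rho\sqrt{HK})$. Each base-learner uses the small confidence radius $\rho$ and guesses where that radius fails. There is one base-learner $e$ for each choice of

- a step size in $\{2^{-j}/H:1\le j\le\lceil\log_2K\rceil\}$, and
- a list of at most $H\beta^2/\rho^2$ *corrections* $(k,h,z,\pm)$.

Each $e$ keeps its own copy $\vartheta_h^e$ of the iterate in (6), fed with the common data. Once $r_k$ is revealed, and before performing (6), it applies its corrections for episode $k$ in order:
$$\vartheta_h^e\leftarrow\vartheta_h^e\pm\rho\Lambda_h^{-1}x_h^e(z)/\sigma_h^e(z).$$
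A correction with $x_h^e(z)=0$ is skipped. The base-learner then runs (7) with the gain
$$\check g_h^e=\bar g_h^e+\operatorname{clip}_{[-H,H]}\big(H\langle x_h^e,\vartheta_h^e-\bar\theta_h\rangle+H\rho\sigma_h^e\big).$$
The meta-algorithm is Hedge with a uniform prior, rate $\eta/H$ and gains
$$\hat G_k(e)=\langle\hat q_k^e,\hat g_k^e\rangle+c_k^e,\qquad c_k^e=2H\rho\langle\hat q_k^e,\sigma_k^e\rangle.$$

## 6 Theoretical Guarantees

### 6.1 Dynamic Regret Lower Bound and Upper Bounds

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge3000$, $H\ge2$ and $K\ge CHd^5$. For the feature map of Lemma 1, every algorithm and every $\Gamma\ge0$ satisfy*
$$\mathcal R(\Gamma)^2\ \ge\ \mathcal R(0)\,\mathcal R(\Gamma)\ \ge\ c\,dH^3K\min\{1+\Gamma/H,\ d^{1/3}\}.$$

**Theorem 2.** *Let $K\ge d^2H^4$ and $0<\eta\le1/(8\sqrt K)$. With probability at least $1-4\zeta$, Algorithm 1 satisfies, for all comparator sequences simultaneously,*
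$$\operatorname{D-Reg}_K\le\tilde O\Big(\eta dH^3K+\frac{H+\bar P_K}\eta+d^{5/2}H^3K^{1/4}\Big).$$

**Theorem 3.** *Let $K\ge d^2H^4$. With probability at least $1-6\zeta$, Algorithm 2 satisfies, for all comparator sequences simultaneously,*
$$\operatorname{D-Reg}_K\le\tilde O\Big(d^{3/4}H^{9/4}\sqrt K+H\sqrt{K(H+\bar P_K)}+d^{5/2}H^3K^{1/4}\Big).$$

**Corollary 1.** *Fix $H$, let $d$ be large, and let $d^8\le K\le d^{O(1)}$. Consider the linear mixture MDPs with $B=2$ and $SA\le d^2$.*

1. *For known $\Gamma\le d^{1/3}$, the minimax dynamic regret is $\tilde\Theta(\sqrt{dK(1+\Gamma)})$. The product bound (1) is also tight up to logarithms in this range.*
2. *A guarantee $\tilde O(d^a\sqrt K+\sqrt{K\bar P_K})$ is attainable for $a=3/4$ and unattainable for every $a<2/3$.*
3. *Every algorithm that is not given $\Gamma$ exceeds the minimax regret by a factor $\tilde\Omega(d^{1/12})$, either at $\Gamma=0$ or at $\Gamma=d^{1/3}$.*

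**Remark 2.** These results are consistent with Li et al. (2024). With exponentially many actions, the cost $d\sqrt{H^3K}$ is already present at $\Gamma=0$, and it conceals the interaction between dimension and path length.

### 6.2 Proof Overview

For Theorem 1, we measure all gains relative to the safe policy. By Lemma 2, almost all of the $N$ pulls needed to close a menu go to decoys. A learner that closes many menus therefore has static regret of order $HmN\epsilon$. If most menus stay open, a comparator with $m-1$ switches gains order $HK\epsilon$. Since $N\asymp Hn/\epsilon^2$, the product of these quantities has order $H^3mnK$ for every $\epsilon$.

## 7 Conclusion and Future Work

On linear mixture MDPs of polynomial size, the dimension dependence of dynamic regret can be improved, but not to $\sqrt d$. For fixed $H$, we determined the minimax rate for path lengths up to $d^{1/3}$ and showed that attaining it requires knowing the path length.

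Three questions remain open. The best exponent in the additive bound lies in $[2/3,3/4]$, and we have not determined it. The leading terms of Theorems 1 and 2 differ by $\sqrt H$. Finally, our upper bounds are statistical: maximizing over $f$ may be expensive, and Algorithm 2 keeps superpolynomially many base-learners.

## A Proof of Lemma 1

Use $4n+1$ coordinates, indexed by $[Q]\times\mathbb F_Q^2$, by $\mathcal F\times\mathbb Z_3$, and by $\circ$. Let $\chi(\circ)$ be the indicator of coordinate $\circ$. Let $\chi(i,f,c)$ be the indicator of the $Q+1$ coordinates $\{(i,x,f(x)):x\in\mathbb F_Q\}\cup\{(f,c)\}$.

Then $\mu_h(a)=\langle\chi(a),v_h\rangle$, where $v_h=0$ for $h>H'$, and otherwise
$$v_h(i,x,y)=\tfrac\epsilon Q\mathbf 1\{F_i(x)=y\},\qquad v_h(f,c)=-\tfrac\epsilon Q\sum_l(c+\tau_{l,f})_3,\qquad v_h(\circ)=\tfrac\epsilon2 .$$

Put $\bar\chi=\chi/\sqrt{Q+1}$ and $\theta_h=\sqrt2\,(1,\sqrt{Q+1}\,v_h)$. Define
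$$\phi(\mathsf g|\mathsf w,a)=\tfrac{(\delta,\ \delta\bar\chi(a))}{\sqrt2},\quad\phi(\mathsf w|\mathsf w,a)=\tfrac{(1-\delta,\ -\delta\bar\chi(a))}{\sqrt2},\quad\phi(\mathsf g|\mathsf g,a)=\tfrac{(1,0)}{\sqrt2},\quad\phi(\mathsf w|\mathsf g,a)=0,$$
and append zeros to reach dimension $d$. These features give the stated transition. We have $\|\phi_V\|^2\le(1+\delta^2)/2\le1$. Since $\epsilon\le1/n$, we also have $\|\theta_h\|^2\le2+2(Q+1)(4n+1)\epsilon^2\le4$. Finally, $A=3Q^4+1\le d^{4/3}$. ∎

## B Proof of Lemma 2

For $u,v\in[-1/2,1]$, the inequality $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives
$$\operatorname{kl}(\delta(1+u),\delta(1+v))\le4\delta(u-v)^2.\tag{8}$$

Fix $h$. The learner and the other stages receive information from stage $h$ only through its menus and pull outcomes. Together they form a strategy that chooses the stage-$h$ pulls from this information and an independent random seed. We may show each menu to this strategy as soon as it opens.

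**Step 1: unavailable pulls.** Let $\widetilde{\Pr}$ be the law of the process in which unavailable pulls at stage $h$ succeed with probability exactly $\delta$. By the chain rule and (8),
$$\mathrm{KL}(\Pr\|\widetilde{\Pr})\le4\delta\epsilon^2\,\mathbb EO_h.$$
Pinsker's inequality bounds the total variation distance by $\upsilon_h$. Since $0\le T^*_{h,i}\le N$, it suffices to prove both claims under $\widetilde{\Pr}$ with $\upsilon_h$ removed. We work under this law from now on.

**Step 2: the posterior factorizes.** Let $\mathcal H_i$ consist of the seed, all menus, pulls, outcomes and labels before phase $i$, and the variables $(F_j,\tau_{j,\cdot})_{j<i}$.

Consider the likelihood of $\mathcal H_i$ as a function of the remaining hidden variables. Safe pulls, unavailable pulls and earlier admission decisions contribute constant factors. By (4), each labelled menu pull contributes a factor involving at most one remaining pad and no remaining $F_j$.

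The remaining variables are therefore independent given $\mathcal H_i$. The polynomial $F_i$ is uniform, and $\tau_{i,f}$ has law $\varrho_f(t)\propto\mathcal L_{i,f}(t)$.

**Step 3: the menu is independent of $F_i$.** By (5), for each $t\in\mathbb Z_3$,
$$\widetilde{\Pr}\big(f\text{ admitted},\ \tau_{i,f}=t\ \big|\ \mathcal H_i,F_i,(\tau_{l,\cdot})_{l>i}\big)=\min_{t'}\varrho_f(t').$$
For fixed $F_i$, the key is a bijective function of the pad. So, independently over $f$, each of the three keys appears with probability $\min\varrho_f$, and $f$ is absent with probability $1-3\min\varrho_f$. This law does not depend on $F_i$. Hence $F_i$ is uniform given
$$\mathcal G_i=\big(\mathcal H_i,\ \text{the menu of phase }i,\ (\tau_{l,\cdot})_{l>i}\big).$$

**Step 4: few actions are censored.** Consider a reference process in which the pad term in (4) is deleted whenever the label is $i$. In that process, $\mathcal H_i$ is independent of $\tau_{i,\cdot}$. Mutual information is at most the divergence from any product law.

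There are at most $mN$ earlier menu pulls, and each has label $i$ with probability $1/m$. The deleted term has size at most $2m\epsilon/Q\le\epsilon/4$. Step 2, the chain rule and (8) give
$$\sum_f\tilde{\mathbb E}\,\mathrm{KL}(\varrho_f\|\mathrm{Unif})=I(\tau_{i,\cdot};\mathcal H_i)\le mN\cdot\frac1m\cdot4\delta\Big(\frac\epsilon4\Big)^2\le\frac{10^{-6}n}4.$$
Also, $1-3\min\varrho_f\le3\,\mathrm{TV}(\varrho_f,\mathrm{Unif})$. By Step 3 and the inequalities of Pinsker and Jensen,
$$\widetilde{\Pr}(F_i\text{ not admitted})\le3\sqrt{10^{-6}/8}<0.003.$$

**Step 5: the planted action stays hidden.** Condition on $\mathcal G_i$. By (3), the outcome probabilities in phase $i$ are then determined, apart from the term $\epsilon\mathbf 1\{f=F_i\}$.

Let $\mathbb E_f$ refer to the phase with $F_i=f$, and let $\mathbb E_\varnothing$ refer to the phase with that term deleted. Let $T(f)$ count the menu pulls with polynomial $f$. By (8) and Pinsker's inequality,
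$$\mathbb E_fT(f)\le\mathbb E_\varnothing T(f)+N\sqrt{2\delta\epsilon^2\,\mathbb E_\varnothing T(f)}.$$
Average over $f$, using $\sum_fT(f)\le N$ and $n\ge729$. This gives
$$\tilde{\mathbb E}T^*_{h,i}\le N\big(1/n+\sqrt{2\cdot10^{-6}}\big)<0.003N.\qquad∎$$

## C Proof of Theorem 1

**Advantages.** Let $V^\circ$ be the value of the always-safe policy. Under any policy, the probability of remaining at $\mathsf w$ throughout an episode is at least $1-2\delta H=1/2$.

For $h\le H'$, let $D_h=V^\circ_{h+1}(\mathsf g)-V^\circ_{h+1}(\mathsf w)$. This is the expected number of stages after $H'$ that the safe policy spends at $\mathsf w$, starting there at stage $h+1$. Hence $\delta D_h\in[1/16,1/4]$. The advantage of action $a$ at $(h,\mathsf w)$ over the safe policy is
$$-\mathbf 1\{a\text{ unavailable}\}+\delta D_h(\mu_h(a)-\epsilon/2).$$
By (3), this advantage is

- at most $-1/2$ for an unavailable action;
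- at most $-\epsilon/32$ for an open menu action with $f\ne F_i$;
- between $\epsilon/64$ and $\epsilon/8$ for the planted action in an open menu.

All other advantages vanish.

Let $t$ and $t^*$ be the averages of $\mathbb ET_{h,i}/N$ and $\mathbb ET^*_{h,i}/N$ over $(h,i)\in[H']\times[m]$. Let $o$ be the average of $\mathbb EO_h$. The performance difference lemma gives
$$-\mathcal R(0)\le\mathsf G:=\mathbb E\sum_k\big(V_{k,1}^{\pi_k}-V_1^\circ\big)(\mathsf w)\le-H'\Big[\frac o2+\frac{mN\epsilon}{32}(t-5t^*)\Big].\tag{9}$$

**A dichotomy.** Suppose that $N\le L/100$ and $\mathcal R(0)\le H'mN\epsilon/320$.

Since $t-5t^*\ge-4$, inequality (9) implies $o\le mN\epsilon\le N/n$. By Jensen's inequality, the average of $\upsilon_h$ is then at most $\sqrt{2\cdot10^{-6}}<0.002$. Lemma 2 gives $t^*\le0.005$. Applying (9) again yields $t\le0.1+5t^*\le1/8$.

Call $(h,i)$ *good* if $F_i$ is admitted at stage $h$ and $T_{h,i}<N$. By Markov's inequality and Lemma 2, the expected fraction of good pairs is at least $1-1/8-0.005>0.8$.

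Throughout phase $i$, let the comparator play the planted action at good stages and the safe action elsewhere. Its path length is at most $2H(m-1)$. A good menu stays open for its whole phase, so each good pair gains at least $L\cdot\frac12\cdot\frac\epsilon{64}$ over the safe policy. Since (9) also gives $\mathsf G\le H'mN\epsilon/8$, we obtain
$$\mathcal R(2H(m-1))\ge H'mL\epsilon\Big(\frac1{160}-\frac1{800}\Big)=\frac{H'mL\epsilon}{200}.$$

Recall that $N=\Theta(Hn/\epsilon^2)$. We have shown that there are absolute constants $c_1,c_2,C_1>0$ such that, for every $\epsilon\in[C_1\sqrt{Hmn/K},\ 1/(mn)]$,
$$\mathcal R(0)>c_1H^2mn/\epsilon\qquad\text{or}\qquad\mathcal R(2H(m-1))\ge c_2HK\epsilon.\tag{10}$$
This interval is nonempty when $C$ is large.

**Choosing the parameters.** First take $m=1$ and the smallest allowed $\epsilon$. Both alternatives in (10) give $\mathcal R(0)\ge c_3\sqrt{H^3nK}$ for an absolute constant $c_3>0$.

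Now take
$$m=\min\{\lfloor Q/8\rfloor,\ 1+\lfloor\Gamma/(2H)\rfloor\},\qquad\epsilon=c_1H^2mn/\mathcal R(0).$$
Then $\epsilon\le(c_1/c_3)\,m\sqrt{Hn/K}\le1/(mn)$, because $K\ge CHd^5\ge CHm^4n^3$.

If $\epsilon\ge C_1\sqrt{Hmn/K}$, the first alternative in (10) fails. Hence $\mathcal R(0)\mathcal R(\Gamma)\ge c_1c_2H^3mnK$. Otherwise, $\mathcal R(\Gamma)\ge\mathcal R(0)>(c_1/C_1)\sqrt{H^3mnK}$.

In both cases the theorem follows, since $n=\Theta(d)$ and $m=\Theta(\min\{1+\Gamma/H,d^{1/3}\})$. ∎

## D Proofs of Lemmas 3 and 4

Write $\mathbb E_k$ for expectation given the earlier episodes and $r_k$, before $e_k$ is drawn. Lemmas 5–7 appear in Appendix F.

### D.1 Proof of Lemma 3

By Lemma 6 and the nonexpansiveness of projection, $\|\bar\theta_h-\theta_h\|_{\Lambda_h}\le\beta$ for all $k,h$, except with probability $\zeta$. It follows that $\mathrm{TV}(P_h(\cdot|z),\bar P_h(\cdot|z))\le w_h(z)$. Thus true flows lie in $\mathcal D_k$, and $\mathrm{TV}(P_h(\cdot|z),\hat P^e_h(\cdot|z))\le2w_h(z)$.

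Telescoping over stages, in either direction, gives
$$\sum_z|\hat q_h^e(z)-q_h^e(z)|\le4\min\{\langle\hat q^e,w\rangle,\langle q^e,w\rangle\}.$$
This proves the bound by $\nu^e$. It also gives $\langle\hat q^e,w\rangle\le(1+4H)\langle q^e,w\rangle$.

With $a_k$ as in Lemma 6, we have $w_{k,h}(z_{k,h})^2\le2\beta^2a_k$. These squares therefore sum to at most $2\beta^4$ at each stage. Apply Lemma 5 to their negatives with $\lambda=1/2$, and take a union bound over $h$. Except with probability $\zeta$,
$$\sum_k\mathbb E_e\langle q_k^e,w_k^2\rangle=\tilde O(d^2H).$$
The two events so far define $\Omega_0$. By Cauchy–Schwarz,
$$\sum_k\mathbb E_e\langle q_k^e,w_k\rangle=\tilde O(dH\sqrt K),\qquad\sum_k\mathbb E_e\nu_k^e=\tilde O(dH^2\sqrt K).$$

The bound on $\sum_k\omega_k$ follows from $M=\sqrt K/(dH^2)$. Since $\sigma^e\le Iw/\beta$, we have
$$\langle\hat q^e,\sigma^e\rangle\le(\langle q^e,w\rangle+Hw_0\nu^e)/\beta,$$
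which gives the second sum in the lemma.

For the last sum, put $E_h=(P_h-\hat P_h^e)W^e_{h+1}$, so that $|E_h|\le2Hw_h$. The simulation identity is $\langle q^e-\hat q^e,r\rangle=\langle q^e,E\rangle$. Hence
$$\langle\hat q^e,g^e\rangle-\langle q^e,r\rangle=\langle\hat q^e-q^e,IE\rangle-\langle q^e,(1-I)E\rangle\le2H^2w_0\nu^e+\frac{2H}{w_0}\langle q^e,w^2\rangle.$$
Averaging over $e$ and summing over $k$ completes the proof. ∎

### D.2 Proof of Lemma 4

Fix $(k,h,e,z)$. Write $x=x_h^e(z)$ and $\ell=\|x\|^2_{\Sigma_h^{-1}}$. By the definition of $I_h$, we have $\ell\le K\beta^2\|x\|^2_{\Lambda_h^{-1}}\le M$. Consequently,
$$|\bar g|\le H,\qquad|\xi|\le HM,\qquad b\le6\eta H^2M^2.$$
Since $\eta HM\le1/8$, this gives $\eta|\hat g|\le1/2$.

**Moments.** Suppose the per-episode conclusions of Lemma 3 hold. Put $v=\theta_h-\bar\theta_h$ and $\Delta=g-\bar g=Hx^\top v$. Let
$$\Sigma^\circ=\mathbb E_{e'}\sum_{z'}q_h^{e'}(z')x_h^{e'}(z')x_h^{e'}(z')^\top.$$
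Then
$$\Delta-\mathbb E_k\xi=Hx^\top\Sigma_h^{-1}(\Sigma_h-\Sigma^\circ)v,\qquad\mathbb E_k\xi^2\le H^2x^\top\Sigma_h^{-1}\Sigma^\circ\Sigma_h^{-1}x.$$

The matrix $\Sigma_h-\Sigma^\circ$ equals $\Lambda_h/(K\beta^2)$ plus a signed combination of matrices $x'x'^\top$. This combination has total absolute weight at most $\mathbb E_e\nu^e$. Each of its features satisfies $|x'^\top v|\le w_0$ and $|x^\top\Sigma_h^{-1}x'|\le\sqrt{\ell M}$. Also, $|x^\top\Sigma_h^{-1}\Lambda_hv|/(K\beta^2)\le\sqrt{\ell/K}$. Therefore
$$|\Delta-\mathbb E_k\xi|\le H\omega\sqrt{\frac\ell K}\le\frac b2+\frac\omega{4\eta K},\qquad\eta\,\mathbb E_k\xi^2\le\eta H^2\omega\ell=\frac b2.\tag{11}$$

**Part (i).** Apply Lemma 5 to $U_k=-\langle u_k,\xi_k^e\rangle$ with $\lambda=\eta$. On $\Omega_0$, Jensen's inequality and (11) give
$$\sum_{k\in J}\langle u_k,\Delta_k^e-\xi_k^e-b_k^e\rangle\le\frac{\log(1/\zeta')}\eta+\sum_k\frac{\omega_k}{4\eta K}.$$
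The last sum is $\tilde O(1/\eta)$ by Lemma 3.

**Part (ii).** Since $6\eta b\le1$, we have pointwise
$$\hat g-g+2\eta\hat g^2\le(\xi+6\eta\xi^2)-\Delta+2b+6\eta H^2,\qquad|\xi+6\eta\xi^2|\le2|\xi|.$$
Apply Lemma 5 with $\lambda=\eta$ to $U_k=H^{-1}\mathbb E_e\langle\hat q_k^e,\xi_k^e+6\eta(\xi_k^e)^2\rangle$. By (11), the sum in (ii) is at most
$$8\sum_k\mathbb E_e\langle\hat q_k^e,b_k^e\rangle+6\eta H^3K+\tilde O(H/\eta).$$
Taking a trace at each stage gives $\mathbb E_e\langle\hat q^e,b^e\rangle\le2\eta dH^3\omega$. Now use $\sum_k\omega_k=\tilde O(K)$. ∎

## E Proofs of Theorems 2 and 3 and Corollary 1

### E.1 Proof of Theorem 2

Since $q_k^c$ is a true flow, the regret equals
$$\sum_k\langle q_k^c,g_k-\hat g_k\rangle+\sum_k\langle q_k^c-\hat q_k,\hat g_k\rangle+\sum_k\langle\hat q_k,\hat g_k-g_k\rangle+\sum_k\big(\langle\hat q_k,g_k\rangle-\langle q_k,r_k\rangle\big).$$

Apply Lemma 4(i) to every point mass $(h,z)$ and every interval, with a union bound. For each level $y>0$, the set $\{k:q^c_{k,h}(z)>y\}$ is a union of maximal intervals. The number of these intervals, integrated over $y$, is at most
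$$q^c_{1,h}(z)+\sum_{k\ge2}|q^c_{k,h}(z)-q^c_{k-1,h}(z)|.$$
Hence the first sum is at most $\tilde O((H+\bar P_K)/\eta)$, for all comparators at once.

Lemmas 7 and 4(ii) bound the second and third sums together by $\tilde O(\eta dH^3K+(H+\bar P_K)/\eta)$. Lemma 3 bounds the fourth. ∎

### E.2 Proof of Theorem 3

**Some base-learner is accurate.** For each step size, consider a hypothetical base-learner that knows $\theta$ and receives the same data. In each episode, it keeps making corrections while some $(h,z)$ violates
$$|\langle x_h(z),\vartheta_h-\theta_h\rangle|\le\rho\sigma_h(z).\tag{12}$$
With the appropriate sign, a correction at a violated pair lowers $\|\vartheta_h-\theta_h\|^2_{\Lambda_h}$ by at least $2\rho^2-\rho^2=\rho^2$. These corrections do not depend on the current trajectory.

By Lemma 6, except with probability $\zeta$, each hypothetical learner makes at most $H\beta^2/\rho^2$ corrections. Its realized run then coincides with that of a member of $\mathcal E$.

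**Base-regret.** For such a member $e$, inequality (12) gives
$$0\le\check g^e-g^e\le2H\rho\sigma^e\le2.$$
Clipping preserves these inequalities because $|g^e-\bar g^e|\le H$. It follows that
$$|\check g_h^e(z,s')|\le5+\big|[\hat P_h^eW^e_{h+1}](z)-W^e_{h+1}(s')\big|.$$
The law of total variance under $(\hat P^e,\pi^e)$ now gives $\langle\hat q^e,(\check g^e)^2\rangle\le50H+2H^2$.

The pool contains a step size within a constant factor of $H^{-1}\min\{1,\sqrt{(H+\bar P_K)/K}\}$. Let $e^*$ be the accurate base-learner with that step size. We may assume $H+\bar P_K\le K$, since otherwise the claimed bound exceeds $HK$. Lemma 7 then yields
$$\sum_k\langle q_k^c,r_k\rangle\le\sum_k\langle q_k^c,\check g_k^{e^*}\rangle\le\sum_k\big(\langle\hat q_k^{e^*},g_k^{e^*}\rangle+c_k^{e^*}\big)+\tilde O\Big(H\sqrt{K(H+\bar P_K)}\Big).\tag{13}$$

**Meta-regret.** We have $\log|\mathcal E|=\tilde O(\sqrt{dH})$. Apply Lemma 4(i) to each $e$, with $u_k=\hat q_k^e/H$ and $\zeta'=\zeta/|\mathcal E|$. The last sum in (13) is then at most
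$$\sum_k\hat G_k(e^*)+\tilde O(H\sqrt{dH}/\eta).$$

Since $0\le c_k^e\le2H$, we have $(\eta/H)\hat G_k(e)\le1$. The second-order bound for Hedge gives
$$\sum_k\hat G_k(e^*)\le\frac{H\log|\mathcal E|}\eta+\sum_k\mathbb E_e\Big[\hat G_k(e)+\frac\eta H\hat G_k(e)^2\Big].$$
By Cauchy–Schwarz, $(\eta/H)\hat G_k(e)^2\le2\eta\langle\hat q_k^e,(\hat g_k^e)^2\rangle+8\eta H$. Lemmas 4(ii) and 3 therefore bound the last sum in (13) by
$$\sum_k\mathbb E_e\langle q_k^e,r_k\rangle+\tilde O\Big(\frac{H\sqrt{dH}}\eta+\eta dH^3K+\rho H^2\sqrt{dK}+d^{5/2}H^3K^{1/4}\Big).$$
Each of the first three error terms is $\tilde O(d^{3/4}H^{9/4}\sqrt K)$. Finally, Azuma's inequality replaces $\sum_k\mathbb E_e\langle q_k^e,r_k\rangle$ by $\sum_k\langle q_k^{e_k},r_k\rangle$ at a cost of $\tilde O(H\sqrt K)$. ∎

### E.3 Proof of Corollary 1

Take $\zeta=1/K$ to obtain bounds in expectation. For $K\ge d^8$, we have $d^{5/2}K^{1/4}\le\sqrt{dK}$.

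For $1\le\lambda\le\sqrt{1+\Gamma}$, Theorem 2 with $\eta=\lambda/(8\sqrt{dK})$ gives
$$\mathcal R(0)=\tilde O(\lambda\sqrt{dK}),\qquad\mathcal R(\Gamma)=\tilde O\big((1+\Gamma)\sqrt{dK}/\lambda\big).$$
Together with Theorem 1, this proves part 1.

Part 2 follows from Theorem 3 and from Theorem 1 at $\Gamma=d^{1/3}$.

For part 3, the minimax values at $\Gamma=0$ and $\Gamma=d^{1/3}$ have product $\tilde O(d^{7/6}K)$. By Theorem 1, any single algorithm has product $\Omega(d^{4/3}K)$. One of its two ratios to the minimax value is therefore $\tilde\Omega(d^{1/12})$. ∎

## F Supporting Lemmas

These are variants of standard facts. For Lemmas 6 and 7, compare Abbasi-Yadkori et al. (2011) and Zhao et al. (2022), respectively.

**Lemma 5.** *Let $\lambda>0$, and let $U_k$ be bounded and adapted, with $\lambda U_k\le1$. With probability at least $1-\zeta'$,*
$$\sum_kU_k\le\sum_k\big(\mathbb E_kU_k+\lambda\mathbb E_kU_k^2\big)+\lambda^{-1}\log(1/\zeta').$$

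*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_k(\lambda U_k-\lambda\mathbb E_kU_k-\lambda^2\mathbb E_kU_k^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 6.** *Fix $h$, and let $a_k=\psi^\top\Lambda_{k+1,h}^{-1}\psi$ in (6). Then $\sum_ka_k\le d\log(1+KB^2)$.*

*Suppose also that $\vartheta_h$ may be modified before each update, without using the current trajectory. With probability at least $1-\zeta/(HK)$, at all times, the potential $\Phi=\|\vartheta_h-\theta_h\|^2_{\Lambda_h}$ plus its total decrease under these modifications is at most $\beta^2$.*

*Proof.* We have $a_k\le-\log(1-a_k)=\log(\det\Lambda_{k+1,h}/\det\Lambda_{k,h})$. Summing gives the first claim.

Initially $\Phi\le1$. Let $u_k=\psi^\top(\vartheta_h-\theta_h)$ just before the update, and let $y_k=f_{k,h}(s_{k,h+1})-\psi^\top\theta_h$. Expanding (6) shows that the update changes $\Phi$ by
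$$a_ky_k^2+(1-a_k)(2u_ky_k-u_k^2).$$
The noise $y_k$ is conditionally centered and lies in an interval of length one. So the first terms sum to at most $d\log(1+KB^2)$. By Hoeffding's lemma, the exponential of the running sum of the second terms is a supermartingale. By Ville's inequality, that sum never exceeds $\log(HK/\zeta)$, with the stated probability. ∎

**Lemma 7.** *If $\gamma G_k\le1$ and $q_k^c\in\mathcal D_k$ for all $k$, then (7) satisfies*
$$\sum_k\langle q_k^c-\hat q_k,G_k\rangle\le\frac{1+(H+\bar P_K)\log(4/\alpha)}\gamma+\gamma\sum_k\langle\hat q_k,G_k^2\rangle.$$

*Proof.* The Pythagorean inequality gives $D(q_k^c\|\hat q_k)\le D(q_k^c\|\tilde q_k)$. Adding $\alpha$ to every coordinate of the second argument increases $D$ by at most $\alpha HS^2A=1/K$. Using $e^x\le1+x+x^2$, we obtain
$$\gamma\langle q_k^c-\hat q_k,G_k\rangle\le D(q_k^c\|\tilde q_k)-D(q_k^c\|\tilde q_{k+1})+\frac1K+\gamma^2\langle\hat q_k,G_k^2\rangle.$$
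Put $y_k=\log(\tilde q_k/\alpha)$. Its entries lie in $[0,\log(4/\alpha)]$, and $y_1=0$. The divergence differences sum to
$$\langle q_K^c,y_{K+1}\rangle+\sum_{k\ge2}\langle q_{k-1}^c-q_k^c,y_k\rangle+\|\tilde q_1\|_1-\|\tilde q_{K+1}\|_1\le(H+\bar P_K)\log(4/\alpha).\qquad∎$$
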